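\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,array,enumitem}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\uS}{\underline{S}}
\newcommand{\oS}{\overline{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}\huge Signals about Signals in Global Games\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} We consider supermodular global games with finitely many players and actions and a one-dimensional state. Besides a signal of the state, each player sees the other players' signals with noise. All errors are additive and mutually independent, and the errors in the state signals are bounded and have densities. If the signals about signals are exactly right with probability close to one, every strict equilibrium survives. If their errors have densities, limit uniqueness holds, however precise they are. Our main result identifies the resulting selection. At all but finitely many states, an equilibrium is selected for all error densities if and only if it is robust to incomplete information in the sense of Kajii and Morris. More generally, at these states the lowest and highest selections are the corners of the smallest robust box of action profiles. Without signals about signals, the equivalence fails.}\\
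\textbf{Keywords: Global Games, Secondary Signals, Limit Uniqueness, Robustness to Incomplete Information}

\section{Introduction}

A small amount of private information can eliminate strict equilibria of a coordination game \citep{Rub89}. Two theories of equilibrium selection build on this fact. In the global games of \citet{CvD93} and \citet{FMP03}, players observe the payoffs with small errors, and one equilibrium remains as the errors vanish. \citet{KM97} instead admit every small perturbation with a common prior, and call an equilibrium robust if it survives all of them. The two theories do not agree. \citet{OT11} exhibit a game whose global game selection is the same for all error distributions, but is not robust.

\citet{GK15} point to a kind of information that global games omit. Apart from a \emph{primary signal} about payoffs, a player may have a \emph{secondary signal} about what his opponent has seen. They show that precise secondary signals restore multiple equilibria in the electronic mail game, and they leave the continuous global game as an open problem. We solve this problem for supermodular games with finitely many players and ordered actions, a one-dimensional state, and independent additive errors, the primary errors being bounded. It turns out that secondary signals also close the gap between the two theories.

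Whether multiplicity returns depends on what is meant by precision. If secondary signals are exactly right with probability close to one, as in \citet{GK15}, then every strict equilibrium can be sustained. If their errors have densities, then the equilibrium is unique in the limit. The required precision of the primary signals does not depend on these densities. Hence no ratio between the two precisions restores multiplicity.

The main result concerns the equilibrium that is selected. Call a product of intervals of actions a box, and call it robust if every small perturbation has an equilibrium that almost always plays inside it. At all but finitely many states, we show that every global game with secondary signals, whose errors have densities, selects inside the smallest robust box, and that its lowest and highest corners are both selected for suitable densities. In particular, \emph{an equilibrium is selected for all error densities if and only if it is robust.}

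The difficult direction is to turn an arbitrary perturbation into a global game. A perturbation starts contagion from rare types with a dominant action, and it may correlate the players' information in any way. Near a given state, a global game need not have any such types, and its errors are independent. We replace each dominant-action type by a type who believes that his opponents have seen much higher signals than he has. We then show that independent errors can generate the required correlation. One player's primary error encodes a whole profile of types, and the remaining errors hide from each player everything but his own type.

Regarding uniqueness, the closest results are those of \citet{FMP03}, who have no secondary signals, and \citet{MBTS15}. The latter study our signal structure with Gaussian errors in a linear binary-action game, and obtain a unique threshold equilibrium if the environment is noisy enough. Our argument gives uniqueness in their model for all variances. It extends the translation argument of \citet{FMP03} to a continuum of cutoffs per player. \citet{DTTZ16} show that signals which are shared without noise can create multiplicity. \citet{GK19} obtain multiplicity from signals about actions, which, unlike our signals, are endogenous.

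Regarding selection, \citet{OuT07} and \citet{BDH13} show that robustness, in suitable versions, implies that the selection is independent of the primary noise. For generic games with \emph{two} actions, and with primary errors that may be \emph{correlated}, \citet{OT20} prove the converse; see also \citet{MOT23}. With three actions, the converse is false \citep{BD11,OT11}. We show that, with secondary signals, it holds for any number of actions and with independent errors.

Section \ref{model} sets up the game and recalls the benchmark without secondary signals. Section \ref{main} states the results, and Section \ref{disc} discusses them. The longer proofs are in the appendices.

\section{A global game with two kinds of signals}\label{model}

There are $n\ge2$ players. Player $i$ chooses from $A_i=\{0,\dots,m_i\}$, where $m_i\geq 1$, and receives $g_i(a,\theta)$. The state $\theta\in\mathbb R$ has a continuous, strictly positive density $p$. For actions $k>l$, let
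$$D_i(k,l;a_{-i},\theta):=g_i(k,a_{-i},\theta)-g_i(l,a_{-i},\theta)$$
be the \emph{gain} of $k$ over $l$. We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item Gains are nondecreasing in $a_{-i}$.
\item Gains are continuous and strictly increasing in $\theta$.
\item For some $B>0$, action $0$ is strictly dominant if $\theta\le-B$, and action $m_i$ is strictly dominant if $\theta\ge B$.
\end{enumerate}

Player $i$ observes a primary signal $x_i$ and, for some or all opponents $j$, a secondary signal $z_{ij}$:
$$x_i=\theta+\sigma\eps_i,\qquad z_{ij}=x_j+\sigma\eta_{ij}.$$
The state and all errors are mutually independent. A \emph{noise structure} $F$ specifies which secondary signals are present and how the errors are distributed. Each $\eps_i$ is bounded and has a density. Since a common factor in all errors can be moved into $\sigma>0$, we normalize $|\eps_i|\le1$. We call $F$ \emph{diffuse} if every $\eta_{ij}$ has a density. These densities may be arbitrarily concentrated, and their supports may be unbounded. A structure without secondary signals is diffuse.

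It is convenient to write the type of player $i$ as $(x_i,d_i)$, where
$$d_i:=\big((z_{ij}-x_i)/\sigma\big)_j=(\eps_j-\eps_i+\eta_{ij})_j$$
is his \emph{label}. The law of the labels depends on neither $\theta$ nor $\sigma$. Fix a version $P(\cdot\mid d_i)$ of the conditional law of the errors under which the opponents' secondary errors keep their prior law and remain independent of $\eps=(\eps_1,\dots,\eps_n)$. For diffuse $F$, we obtain the law of $\eps$ from Bayes' formula, and use the prior law where the formula is undefined. The posterior of type $(x,d_i)$ is $P(\cdot\mid d_i)$, reweighted in proportion to $p(x-\sigma\eps_i)$.

An equilibrium is a profile of Borel strategies in which every type plays a best response. By the usual argument \citep{MR90}, iterating smallest best responses from the lowest profile leads to a smallest equilibrium, and iterating largest best responses from the highest profile leads to a largest one. Everything that survives iterated strict dominance lies between the two. We say that $F$ \emph{selects} $a$ at $\theta$ if the probability that $a$ is played, conditional on the state $\theta$, tends to one as $\sigma\to0$, uniformly over equilibria.

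\subsection{Primary signals only}

Without secondary signals, \citet{FMP03} prove that the equilibrium is unique in the limit. We will follow one example. There are two symmetric players, and the row player receives $\theta a_i$ plus
\begin{equation}\label{ex}
\begin{array}{r|rrr}
 &0&1&2\\ \hline
0&0&0&0\\
1&-6&-2&11\\
2&-8&-1&12
\end{array}
\end{equation}
The payoffs are patterned on the example of \citet{OT11}. Near $\theta=0$, both $(0,0)$ and $(2,2)$ are strict equilibria. The following is an instance of the noise independence found by \citet{BD11}.

\begin{prop}\label{p1}
In game \eqref{ex}, every noise structure without secondary signals selects $(2,2)$ at every $\theta>-1/100$.
\end{prop}
\begin{proof}See Appendix \ref{AC}.\end{proof}

\subsection{Robust predictions}

Fix a state and write $g=g(\cdot,\theta)$. A \emph{$\pi$-elaboration} of $g$ is a Bayesian game with countable type sets, a common prior and bounded payoffs, in which all players are normal with probability at least $1-\pi$. A type is \emph{normal} if he knows that his payoff function is $g_i$.

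A \emph{box} is a nonempty set $[a',a'']=\{a:a'\le a\le a''\}$. It is \emph{robust} if for every $\rho>0$ there is $\pi>0$ such that every $\pi$-elaboration has an equilibrium that plays in the box with probability at least $1-\rho$. This is a set-valued notion in the spirit of \citet{MU05}. A profile $a$ is a robust equilibrium in the sense of \citet{KM97} if the box $\{a\}$ is robust.

\section{Signals about the other players' signals}\label{main}

We first determine when secondary signals restore multiplicity, and then turn to the selection. The multiplicity found by \citet{GK15} carries over to the continuous model if, as in their paper, secondary signals are usually exact.

\begin{prop}\label{p2}
Let $a$ be a strict equilibrium of $g(\cdot,\theta^*)$ and let $\rho>0$. There are $\psi,\beta,\sigma_0>0$ with the following property. If all secondary signals are present, $P(\eta_{ij}=0)\ge1-\psi$ for all $i\neq j$, and $\sigma\le\sigma_0$, then some equilibrium plays $a$ with probability at least $1-\rho$ at every state within $\beta$ of $\theta^*$.
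\end{prop}
\begin{proof}
We construct an evident event, as in \citet{MS89}. Choose $\alpha,\beta>0$ such that $a_i$ is the unique best response of any type who knows that $|\theta-\theta^*|\le5\beta$ and assigns probability at least $1-3\alpha$ to $a_{-i}$. Let $\sigma\le\beta$ and $n^2\psi\le\alpha$.

Put $\delta=(\eps_j-\eps_1)_{j\ge2}$. A player whose secondary signals are exact can compute $(x_1,\delta)$. Let $(\hat x^i,\hat\delta^i)$ be the result of this computation for player $i$, whether or not his signals are exact. Then $\hat\delta^i$ is a one-to-one function of $d_i$. Let $X$ consist of those points of $[-2,2]^{n-1}$ for which, for every $i$, the corresponding label satisfies $P(\eta_{ij}=0\text{ for all }j\mid d_i)\ge1-\alpha$. Call a type \emph{committed} if $\hat\delta^i\in X$ and $|\hat x^i-\theta^*|\le2\beta$.

A committed type knows that $|\theta-\theta^*|\le5\beta$. Under $P(\cdot\mid d_i)$, all players' secondary signals are exact with probability at least $1-2\alpha$. For small $\sigma$, his posterior probability of this event is therefore at least $1-3\alpha$. On this event, all players are committed. Now hold the committed types at $a$, and iterate the smallest best responses of all other types, starting from $0$. The limit is an equilibrium.

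By Markov's inequality, with probability at least $1-n^2\psi-n^2\psi/\alpha$ all secondary signals are exact and $\delta\in X$. If $|\theta-\theta^*|\le\beta$, all players are then committed. It remains to take $\psi$ small.
\end{proof}

This multiplicity rests on the atom at zero. It disappears for every diffuse structure.

\begin{prop}\label{p3}
For every diffuse $F$ and every $\sigma$, there are cutoffs $K^\sigma_{ik}(d_i)$, $k=1,\dots,m_i$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\beta>0$ there is $\sigma_0>0$, which does not depend on $F$, such that for $\sigma\le\sigma_0$ and in every equilibrium, type $(x,d_i)$ plays at least $k$ if $x>K^\sigma_{ik}(d_i)+\beta$, and less than $k$ if $x<K^\sigma_{ik}(d_i)-\beta$.
\item For fixed $F$, every cutoff $K^\sigma_{ik}(d_i)$ converges as $\sigma\to0$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{AA}.\end{proof}

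Since $\sigma_0$ does not depend on $F$, we may fix a small $\sigma$ in Proposition \ref{p2} and then add an arbitrarily small diffuse error to each secondary signal. The cutoffs of all equilibria then agree up to $\beta$. Appendix \ref{AA} also shows that the Gaussian model of \citet{MBTS15} has a unique equilibrium for all variances, up to the behavior of cutoff types.

Although diffuse secondary signals preserve uniqueness, the cutoffs depend on the labels, and this changes what can be selected. We come to the main result.

\begin{prop}\label{p4}
There is a set $\Theta_0$ of at most $2\sum_im_i$ states such that, for every $\theta\notin\Theta_0$, the game $g(\cdot,\theta)$ has a smallest robust box $[\ua,\oa]$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every diffuse $F$, the probability that play at $\theta$ lies outside $[\ua,\oa]$ tends to zero as $\sigma\to0$, uniformly over equilibria.
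\item Some diffuse structure selects $\oa$ at $\theta$, and some diffuse structure selects $\ua$ at $\theta$.
\item For all $\alpha\in(0,1)$ and $\rho>0$, there is a diffuse structure under which, for all small $\sigma$, every equilibrium plays $\oa$ at $\theta$ with probability at least $\alpha-\rho$, and $\ua$ with probability at least $1-\alpha-\rho$.
\item A profile is selected at $\theta$ by every diffuse structure if and only if it is a robust equilibrium of $g(\cdot,\theta)$.
\end{enumerate}
The structures in (b) and (c) may depend on $\theta$. Their densities can be taken smooth and compactly supported.
\end{prop}
\begin{proof}See Appendix \ref{AB}.\end{proof}

There are thus two cases at such a state. If the game has a robust equilibrium, the error densities are irrelevant. If it has none, they can produce either corner of the box, and approximately any lottery over the two. In the latter case, players use their observations of each other's errors as a correlating device, even though the limit equilibrium is unique.

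The example shows that secondary signals are essential to this result.

\begin{prop}\label{p5}
In game \eqref{ex}, some diffuse structure selects $(0,0)$ at every $\theta<1/100$.
\end{prop}
\begin{proof}See Appendix \ref{AC}.\end{proof}

Take this structure and delete its secondary signals, leaving the primary signals as they are. By Proposition \ref{p1}, the selection switches from $(0,0)$ to $(2,2)$ on the whole interval $|\theta|<1/100$.

\section{Discussion}\label{disc}

\citet{GK15} ask whether equilibrium selection through private information depends on the assumption that players do not see each other's information. Our answer has two parts. Limit uniqueness does not depend on it, provided that the secondary errors have densities. The identity of the selected equilibrium does depend on it in general. Outside finitely many states, the predictions that withstand all diffuse structures are exactly those that withstand all small common-prior perturbations.

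The result also has an implication for the robustness test. One might object that this test admits too many perturbations, since it allows arbitrary correlation and types with unrelated payoffs. Proposition \ref{p4} shows that, for the games and states covered here, neither feature is needed. Small independent errors in observing the state and each other already reject every equilibrium that the test rejects.

The densities that we construct have many peaks, and we choose the primary and the secondary errors together. We do not determine what can be selected within a narrower family, such as the log-concave densities. Nor do we describe which profiles strictly between the two corners can be selected.

\appendix

\section{Proof of Proposition \ref{p3}}\label{AA}

Reversing the order of all actions, and the signs of the state and of all errors, preserves our assumptions. Every statement below therefore has a mirror image, which we use without separate proof.

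Let $F$ be diffuse and $m=\max_im_i$. Let $C$ bound the absolute value of all gains at states in $[-B-3,B+3]$. Let $\gamma(\beta)>0$ be the smallest amount by which a gain rises when a state in this interval is raised by $\beta>0$. Call an action \emph{supported} against a belief if its expected gain over every lower action is nonnegative. By (A1) and (A2), an action remains supported when the state or the opponents' play increases. A supported action is at most the largest best response.

As in \citet{FMP03}, we use a simplified game. In the \emph{flat game}, type $(x,d_i)$ has payoffs $g_i(\cdot,x)$ and belief $P(\cdot\mid d_i)$, and opponent $j$ has type $(x+\sigma\delta_j,d_j)$, where $\delta_j=\eps_j-\eps_i$. Let $\uS^r$ be the $r$th iterate of smallest best responses from the lowest profile, and let $\uS$ be the limit. Define $\oS$ in the same way from above. Both limits are equilibria of the flat game, by dominated convergence. They are nondecreasing in $x$, equal to $0$ for $x\le-B$, and equal to $m_i$ for $x\ge B$.

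\begin{lem}\label{sand}
For every $\beta>0$ there is $\sigma_0>0$, independent of $F$, such that for $\sigma\le\sigma_0$ every equilibrium action of type $(x,d_i)$ in the original game lies between $\uS_i(x-\beta,d_i)$ and $\oS_i(x+\beta,d_i)$.
\end{lem}
\begin{proof}
We may assume $\beta,\sigma\le1$. For $|x|\le B+1$, the normalized weights $p(x-\sigma\eps_i)$ tend to one as $\sigma\to0$, and gains at $x-\sigma\eps_i$ tend to gains at $x$. The convergence is uniform in $x$, the label and $F$. For small $\sigma$, the expected gains of such a type in the two games, against the same strategies, thus differ by less than $\gamma(\beta)$.

Suppose that the opponents play at least $\uS^r(\cdot-\beta,\cdot)$. In the flat game, $\uS^{r+1}_i(x-\beta,d_i)$ has a positive gain over every lower action for type $(x-\beta,d_i)$ against $\uS^r$. Hence it has a positive gain for type $(x,d_i)$ in the original game, who therefore plays at least this action. For $|x|>B+1$, the same bound follows from (A3). Induction gives the lower bound, and the upper bound is its mirror image.
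\end{proof}

Beliefs need not be uniformly diffuse across labels, since an extreme label may almost reveal $\delta_j$. The next lemma says that every player nevertheless expects his opponents' beliefs to be diffuse. Under $P(\cdot\mid d_i)$, the pair $(\delta_j,d_j)$ has a density $\phi_{ij}(\cdot\mid d_i)$. Put
$$q^h_i(d_i):=\sum_{j\ne i}\sup_{|t|\le h}\iint\big|\phi_{ij}(\delta+t,d_j\mid d_i)-\phi_{ij}(\delta,d_j\mid d_i)\big|\,\mathrm d\delta\,\mathrm dd_j .$$
Translation is continuous in $L^1$, so $q_i^h(d_i)\downarrow0$ as $h\downarrow0$, for every label.

\begin{lem}\label{reg}
For every $\rho>0$ and all small $h>0$, every label $d_i$ of every player satisfies $P\big(q^h_j(d_j)\le\rho\text{ for all }j\ne i\mid d_i\big)\ge1-\rho$.
\end{lem}
\begin{proof}
Given $\eps=v$, the density of $d_j$ is a translate of a fixed density, and so depends continuously on $v$ in $L^1$. The function $v\mapsto P(q_j^h(d_j)>\rho\mid\eps=v)$ is therefore continuous on $[-1,1]^n$. It decreases to zero as $h\downarrow0$, and the convergence is uniform by Dini's theorem. Now average over $\eps$ under $P(\cdot\mid d_i)$ and sum over $j$.
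\end{proof}

\begin{lem}\label{slide}
For every $\Delta>0$ and every type, $\oS_i(x,d_i)\le\uS_i(x+\Delta,d_i)$.
\end{lem}
\begin{proof}
Let $\Delta^*\le2B$ be the infimum of the shifts $\Delta>0$ for which the inequality holds for all types. By monotonicity, it holds for all $\Delta>\Delta^*$. Suppose that $\Delta^*>0$, and choose $\rho>0$ with $2Cm\rho<\gamma(\Delta^*/2)$.

We use the following comparison. Let $\Delta\ge\Delta^*/2$, and suppose that
\begin{equation}\label{cmp}
P\big(\oS_j(x+\sigma\delta_j,d_j)\le\uS_j(x+\Delta+\sigma\delta_j,d_j)\text{ for all }j\ne i\mid d_i\big)\ge1-m\rho .
\end{equation}
Then $k:=\oS_i(x,d_i)$ is at most $l:=\uS_i(x+\Delta,d_i)$. Indeed, if $k>l$, then $x\in[-B,B]$. The gain of $k$ over $l$ is nonnegative for type $(x,d_i)$ against $\oS$. It is thus at least $\gamma(\Delta^*/2)-2Cm\rho>0$ for type $(x+\Delta,d_i)$ against $\uS$, although $l$ is a best response.

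Take $h$ from Lemma \ref{reg}, so small that $t:=\sigma h/2\le\Delta^*/2$, and put $\Delta=\Delta^*-t$.
\begin{enumerate}
\item Let $q_i^h(d_i)\le\rho$. The differences $\uS_j(x+\Delta^*+t+\sigma\delta_j,d_j)-\uS_j(x+\Delta+\sigma\delta_j,d_j)$ are nonnegative integers, and their expectations sum to at most $mq^h_i(d_i)$. They all vanish with probability at least $1-m\rho$. Since the inequality of the lemma holds for the shift $\Delta^*+t$, we obtain \eqref{cmp}. Hence $\oS_i(x,d_i)\le\uS_i(x+\Delta,d_i)$ for all $x$.
\item Let $d_i$ be arbitrary. With probability at least $1-\rho$, step 1 applies to all opponents. Hence \eqref{cmp} holds again, with the same conclusion.
\end{enumerate}
The inequality thus holds for the shift $\Delta<\Delta^*$, a contradiction.
\end{proof}

By Lemma \ref{slide} and $\uS\le\oS$, the two profiles have the same cutoffs
$$K^\sigma_{ik}(d_i):=\inf\{x:\oS_i(x,d_i)\ge k\}\in[-B,B].$$
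Part (a) of Proposition \ref{p3} now follows from Lemma \ref{sand}.

For part (b), and for later use, we adapt the attainability idea of \citet{BDH13}. A \emph{rising front} at $\theta'$ is a profile of Borel functions $w_i(y,d_i)\in A_i$ with two properties. First, $w_i$ is nondecreasing in $y$, zero for $y\le-Y$ and constant in $y$ for $y\ge Y$, for some $Y$. Second, at state $\theta'$ and under $P(\cdot\mid d_i)$, each action $w_i(y,d_i)$ is supported against $(w_j(y+\delta_j,d_j))_{j\ne i}$. The front \emph{ends at} $w_i(\infty,d_i)$. A \emph{falling front} is the mirror image.

\begin{lem}\label{front}
Let $w$ be a rising front at $\theta'$. If $w_i(\infty,d_i)\ge k$, then $K_{ik}^\sigma(d_i)\le\theta'+2Y\sigma$ for every $\sigma$. Consequently, for $\theta>\theta'$ and small $\sigma$, every player $i$ plays at least $w_i(\infty,d_i)$ at state $\theta$ in every equilibrium.
\end{lem}
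\begin{proof}
Consider the profile $w_i((x-\theta')/\sigma-Y,d_i)$ in the flat game. It is zero for $x\le\theta'$, so each of its actions is supported against it. By induction, it lies below every iterate of largest best responses from the highest profile, and hence below $\oS$. This bounds the cutoffs. The last claim follows from part (a).
\end{proof}

\begin{proof}[Proof of part (b)]
Fix $\beta\in(0,1]$, and choose $\rho>0$ with $2Cn\rho\le\gamma(\beta)$. Let $\lambda_j$ be the standard Gaussian measure on player $j$'s labels, or the unit mass if he has no secondary signal. The densities of $d_j$ given $\eps=v$, $v\in[-1,1]^n$, form a compact subset of $L^1$. So there is $\rho'>0$ such that $\lambda_j(N)\le\rho'$ implies $P(d_j\in N\mid d_i)\le\rho$ for all $i\ne j$ and all $d_i$.

Let $x_0\in[-B,B]$, and put $N_j(u)=\{d_j:\oS_j(u,d_j)\ne\oS_j(u+2\sigma,d_j)\}$. The interval $[x_0,x_0+\beta]$ contains $\lfloor\beta/(2\sigma)\rfloor$ disjoint windows $(u,u+2\sigma]$, and a label belongs to at most $m$ of the associated sets. For all $\sigma$ below a bound that is independent of $x_0$, some window therefore has $\sum_j\lambda_j(N_j(u))\le\rho'$. Define
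$$w_i(y,d_i):=\oS_i(\min\{\sigma y,u\},d_i).$$
If $\sigma y\le u$, this action is a best response to $\oS$ at state $\sigma y$, and the opponents' play under $w$ differs from their play under $\oS$ with probability at most $n\rho$. The action is thus supported against $w$ at state $u+\beta$. If $\sigma y>u$, the action is the same as at $\sigma y=u$, and the opponents play higher. So $w$ is a rising front at $x_0+2\beta$.

By Lemma \ref{front}, $\oS_i(x_0,d_i)\ge k$ at scale $\sigma$ implies $\limsup_{\sigma'\to0}K^{\sigma'}_{ik}(d_i)\le x_0+2\beta$. Hence $\limsup_{\sigma'\to0}K^{\sigma'}_{ik}(d_i)\le K^\sigma_{ik}(d_i)+2\beta$ for all small $\sigma$. Take the lower limit in $\sigma$ and let $\beta\to0$.
\end{proof}

\paragraph{Gaussian errors.} In \citet{MBTS15}, the prior is uniform on the line, all errors are Gaussian, and, after a change of sign of $\theta$, payoffs are $a_i(\sum_ja_j+\theta)$ with $a_i\in\{0,1\}$. Replace $x_i$ by player $i$'s posterior mean, which is $x_i$ plus a linear function of $d_i$. Their game is then exactly a flat game. Given $d_i$, the pair $(\delta_j,d_j)$ is Gaussian with a fixed nonsingular covariance matrix. Thus $q_i^h$ does not depend on the label, and the conclusion of Lemma \ref{reg} holds. The proof of Lemma \ref{slide} uses nothing else about the errors. The equilibrium is therefore unique, except at the cutoffs, for all positive variances.

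\section{Proof of Proposition \ref{p4}}\label{AB}

We first describe the box in terms of contagion, and show that global games stay inside it. We then reach its corners in two steps: we remove the dominant-action types, and we generate the resulting information with independent errors.

\subsection{Contagion from rare seeds}

Fix $g=g(\cdot,\theta)$. A \emph{system} consists of countable type sets, a common prior that gives each type positive probability, and a set of types called \emph{seeds}. Its \emph{mass} is the probability that some player is a seed. Define profiles $e^0\le e^1\le\dots$ as follows. Seeds always play $m_i$. Other types play $0$ in $e^0$, and their smallest best response to $e^r$ in $e^{r+1}$. In the limit $e$, every non-seed plays a best response to $e$.

Let $\oa_j(\theta)$ be the largest action $k$ for which there is $\alpha>0$ such that $P(e_j\ge k)\ge\alpha$ in systems of arbitrarily small mass. By this definition, there is a function $\chi$, with $\chi(\pi)\to0$ as $\pi\to0$, such that
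\begin{equation}\label{chi}
P(e\not\le\oa)\le\chi(\pi)\quad\text{in every system of mass at most }\pi .
\end{equation}
Define $\ua(\theta)$ by the mirror image, with seeds who play $0$. By (A1) and (A2), both $\oa$ and $\ua$ are nondecreasing in $\theta$. Let $\Theta_0$ be the set of their discontinuities. It has at most $2\sum_im_i$ elements.

The \emph{product} of several systems draws them independently and tells each player his type in each. A product type is a seed if one of its components is. A player's belief about a factor is the same as in that factor. By induction on $r$, the profile $e$ of the product is at least the profile $e$ of every factor.

\begin{lem}\label{prod}
For every $\pi>0$, there is a finite system of mass at most $\pi$ in which $e_i\ge\oa_i$ for every type of every player.
\end{lem}
\begin{proof}
Take $\alpha\in(0,1)$ that works in the definition of $\oa_j$ for all $j$, and $N$ with $n(1-\alpha)^N\le\pi/3$. For each $j$, take $N$ copies of a system of mass at most $\pi/(3nN)$ with $P(e_j\ge\oa_j)\ge\alpha$. The product of these $nN$ systems has mass at most $\pi/3$ and satisfies $P(e\not\ge\oa)\le\pi/3$. Turn all types with $e_i<\oa_i$ into seeds. At a further cost of at most $\pi/3$, turn all but finitely many of the other types into seeds. Both changes can only raise $e$. Finally, merge each player's seeds into one type.
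\end{proof}

\begin{lem}\label{box}
If $\ua\le\oa$, then $[\ua,\oa]$ is the smallest robust box.
\end{lem}
\begin{proof}
A system becomes an elaboration if we make $m_i$ strictly dominant for the seeds, and all its equilibria are at least $e$. By Lemma \ref{prod}, the upper corner of a robust box is at least $\oa$. Likewise, its lower corner is at most $\ua$.

Now take any $\pi$-elaboration. Let $u^0$ assign $\oa_i$ to normal types and $m_i$ to all others. Obtain $u^{r+1}$ by giving each normal type his smallest best response to $u^r$ \emph{among the actions that are at least} $u^r_i$. In the limit $u$, a normal type weakly prefers $u_i$ to every higher action against $u$, and hence against all strategies below $u$. Define $\ell\le\ua$ by the mirror image, so that $\ell\le u$.

Restrict every normal type to $[\ell_i,u_i]$. The restricted game has countably many types and bounded payoffs, so it has a mixed equilibrium by the Kakutani--Fan--Glicksberg theorem. The properties of $u$ and $\ell$ make this an equilibrium of the elaboration.

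To bound $u$, regard the elaboration as a system whose seeds are the types who are not normal. Form its product with the system of Lemma \ref{prod}. In the product, $e\ge u^0$. Suppose that $e\ge u^r$, and that a non-seed has $e_i<u_i^{r+1}$. He strictly prefers $u^{r+1}_i$ to $e_i$ against $u^r$, and hence against $e$, which is impossible. Thus $e\ge u$, and \eqref{chi} gives $P(u\not\le\oa)\le\chi(2\pi)$. The mirror image bounds $\ell$. So the box is robust.
\end{proof}

\subsection{Global games stay inside the box}

We prove part (a). Let $\theta\notin\Theta_0$, and choose $\beta>0$ such that $\oa$ is constant on $[\theta,\theta+2\beta]$. By Lemmas \ref{sand} and \ref{slide}, for small $\sigma$, every equilibrium action of player $i$ at state $\theta$ is at most $\uS_i(\theta+\beta,d_i)$.

We build a system for the game $g(\cdot,\theta+2\beta)$. Draw $\vartheta$ uniformly from $[\theta+\beta,\theta+2\beta]$, draw the errors from $F$, and put $x_i=\vartheta+\sigma\eps_i$. Player $i$ is a seed if $x_i\notin[\theta+\beta+\sigma,\theta+2\beta-\sigma]$. The mass is at most $4\sigma/\beta$. Given $(x_i,d_i)$, a non-seed has the belief $P(\cdot\mid d_i)$ of the flat game.

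To obtain countable type sets, merge each player's seeds, and tell a non-seed only the nondecreasing sequence $(\uS_i^r(x_i,d_i))_{r\ge0}$. Discard types of probability zero. Identifying a type with the rounds in which he switches is a device of \citet{OT20} and \citet{MOT24}.

We claim that $e^r_i\ge\uS^r_i(x_i,d_i)$ almost surely. This is clear for $r=0$ and for seeds. Suppose that it holds for $r$. For a non-seed, $\uS_i^{r+1}(x_i,d_i)$ has a positive gain over every lower action at state $x_i$ against $\uS^r$. The same is then true at state $\theta+2\beta$ against $e^r$. Averaging over all $(x_i,d_i)$ with the same sequence preserves these inequalities, which proves the claim for $r+1$.

It follows that $e_i\ge\uS_i(\theta+\beta,d_i)$ almost surely. By \eqref{chi}, applied to $g(\cdot,\theta+2\beta)$, the probability that some player $i$ plays above $\oa_i$ at $\theta$ is at most $\chi(4\sigma/\beta)$. Together with the mirror image, this proves (a). It also shows that $\ua\le\oa$, so that Lemma \ref{box} applies at every $\theta\notin\Theta_0$.

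\subsection{Removing the seeds}

A \emph{scheme} is a finite probability space with states $\omega$, types $t_i(\omega)$ and integer \emph{offsets} $o_i(\omega)$. The interpretation is that player $j$ has the signal $y+o_j-o_i$ when player $i$ has the signal $y$.

A \emph{strict rising front} on a scheme, at state $\theta'$, is a profile of nondecreasing step functions $W_i(\cdot,t_i)$ that are zero for small $y$ and satisfy the following for some $\gamma>0$. For all $y$ and $t_i$, the gain of $W_i(y,t_i)$ over every lower action at $\theta'$, against
$$\big(W_j(y+o_j-o_i-\tfrac12,t_j)\big)_{j\ne i},$$
has conditional expectation at least $\gamma$ given $t_i$. The lag of $\frac12$ leaves room for small errors. Strict falling fronts are the mirror image.

\begin{lem}\label{scheme}
Let $\theta''<\theta'$ and $b=\oa(\theta'')$. There is a scheme with a strict rising front at $\theta'$ that ends at $b_i$ for every type of every player $i$.
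\end{lem}
\begin{proof}
Choose $\gamma>0$ such that every gain at $\theta'$ exceeds the corresponding gain at $\theta''$ by at least $2\gamma$. Let $C$ now bound the absolute gains at $\theta''$, and choose $\rho\in(0,1)$ with $3C\rho\le\gamma$.

Take a finite system for $g(\cdot,\theta'')$ from Lemma \ref{prod}, with prior $P$ and mass at most $\pi$. Then $e\ge b$, and $e=e^R$ for some $R\ge1$. Call a type $t_i$ \emph{special} if he is a seed, if $e_i(t_i)>b_i$, or if $P(e_{-i}\ne b_{-i}\mid t_i)>\rho$. Call him \emph{ordinary} otherwise, and let $O$ be the event that all players are ordinary. By \eqref{chi} and Markov's inequality,
$$1-P(O)\le\pi+(1+n/\rho)\chi(\pi).$$
Choose $\pi$ so small that this is at most $\rho^2/(2n)$.

The scheme has two kinds of states, whose weights we normalize to sum to one.
\begin{enumerate}
\item \emph{Main states.} The profile $t$ has weight $P(t)$, and all offsets are zero.
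\item \emph{Extra states of player $i$.} For each special $t_i$ and each profile $t'\in O$, the profile $(t_i,t'_{-i})$ has weight $P(t_i)P(t'\mid O)/\rho$. The offsets are $o_i=0$ and $o_j=R+1$ for $j\ne i$.
\end{enumerate}
A special type $t_i$ has weight $P(t_i)$ in the main states and $P(t_i)/\rho$ in his own extra states, and he occurs nowhere else. He assigns probability at least $1-\rho$ to his own extra states. An ordinary type $t_j$ has total weight at most
$$\frac{n(1-P(O))}{\rho}\cdot\frac{P(t_j)}{P(O)}\le\rho P(t_j)$$
in the extra states. He assigns probability at least $1-\rho$ to the main states, and conditional on them he has his original belief.

Put $W_i(y,t_i)=0$ for $y<0$. For $y\ge0$, put
$$W_i(y,t_i)=\begin{cases}b_i&\text{if $t_i$ is special,}\\ e_i^{\min\{\lfloor y\rfloor,R\}}(t_i)&\text{if $t_i$ is ordinary.}\end{cases}$$
Every type ends at $b_i$. It suffices to show that every required expected gain is at least $-3C\rho$ at $\theta''$, since it is then at least $\gamma$ at $\theta'$.

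Consider an ordinary type who plays a positive action $e^r_i$, where $r=\min\{\lfloor y\rfloor,R\}\ge1$. This action is a best response to $e^{r-1}$. In the main states, opponent $j$ plays at least $\min\{e_j^{r-1},b_j\}$ at the signal $y-\frac12$. With conditional probability at least $1-\rho$, we have $e_{-i}=b_{-i}$, and the opponents then play at least $e^{r-1}_{-i}$. The expected gain in the main states is thus at least $-2C\rho$. The extra states lower it by at most $C\rho$.

Consider a special type with $y\ge0$. Player $i$ has some ordinary type. For that type, $b_i$ is a best response to a belief that puts probability at least $1-\rho$ on $b_{-i}$. Hence $D_i(b_i,l;b_{-i},\theta'')\ge-2C\rho$ for all $l<b_i$. In the special type's own extra states, the opponents' lagged signals exceed $R$, and they play $b_{-i}$. His expected gain is again at least $-3C\rho$.
\end{proof}

\subsection{Generating a scheme with independent errors}

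Here we drop the normalization $|\eps_i|\le1$. Restoring it only rescales the arguments of a front. The construction hides numbers by adding wide uniform noise, in the manner of a one-time pad.

\begin{lem}\label{emul}
For every scheme and every $\rho>0$, there is a diffuse structure $F$ with smooth, compactly supported densities, whose errors are defined jointly with $\omega$, and which has the following properties. There are bounded functions $c_i(d_i)$, sets of \emph{clean} labels, and subsets of \emph{good} labels, such that for labels of positive density:
\begin{enumerate}[label=(\roman*)]
\item The label $d_i$ determines $t_i(\omega)$, and
$$\big|(\eps_j+c_j(d_j))-(\eps_i+c_i(d_i))-(o_j-o_i)\big|\le\tfrac12 .$$
\item Given a good label $d_i$, the state $\omega$ has the same law as it has given $t_i$.
\item All labels are good with probability at least $1-\rho$. Given a clean $d_i$, all other labels are good with probability at least $1-\rho$. Given any $d_i$, all other labels are clean with probability at least $1-\rho$.
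\end{enumerate}
\end{lem}
\begin{proof}
Only differences of offsets matter, so let $o_1=0$. Code the types as integers, and let the integer $\Lambda$ bound all $|t_i|$ and $|o_i|$.

\emph{Step 1: errors in a lattice.} We work in $\mathbb Z^{2n-1}$, with \emph{type coordinates} $1,\dots,n$ and \emph{offset coordinates} $2',\dots,n'$. Take integers $M>2\Lambda$ and $N>4M$. Define vectors $U_i$, and $H_{ij}$ for all $i\ne j$, as follows. All uniform variables are independent of each other and of $\omega$.
\begin{itemize}
\item $U_1=(t_1,\dots,t_n;-o_2,\dots,-o_n)$.
\item For $j\ge2$, each offset coordinate $k'$ of $U_j$ with $k\ne j$ is uniform on $\{-M,\dots,M\}$. The other coordinates are zero.
\item Coordinate $1$ of $H_{12}$ is zero. For $j\ge2$, coordinate $j$ of $H_{j1}$ is zero, and so are its offset coordinates $k'$ with $k\ne j$. All remaining coordinates of the $H_{ij}$ are uniform on $\{-N,\dots,N\}$. We call them \emph{masked}.
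\end{itemize}
Let $V_{ij}=U_j-U_i+H_{ij}$ and $V_i=(V_{ij})_{j\ne i}$. The unmasked coordinates are
\begin{equation}\label{unm}
(V_{12})_1=-t_1,\qquad(V_{j1})_j=t_j,\qquad(V_{j1})_{k'}=-o_k-(U_j)_{k'}\quad(k\ne j),
\end{equation}
where $j,k\ge2$. Thus $V_i$ determines $t_i$. Put $c_1=0$ and $c_j=\sum_{k\ne1,j}(V_{j1})_{k'}$. Let $L_0$ denote the sum of the offset coordinates of a vector. Then, for every $i$,
\begin{equation}\label{off}
L_0(U_i)+c_i=o_i-\sum_ko_k .
\end{equation}

\emph{Step 2: beliefs.} Call $V_i$ clean if its masked coordinates are at most $N-2M$ in absolute value. Call it good if, in addition, its unmasked offset coordinates are at most $M-\Lambda$ in absolute value.

Fix a clean value $v$. Condition on $\omega$, on all $U_l$, and on all $H_{lj}$ with $l\ne i$. The coordinates of $U_j-U_i$ are at most $2M$ in absolute value. So each masked coordinate of $V_i$ matches $v$ with probability $1/(2N+1)$, independently of the others. The conditional probability of $V_i=v$ is therefore a constant times the indicator that the unmasked coordinates match. By \eqref{unm}, this indicator depends only on $\omega$ and $U_i$. Hence, given $V_i=v$, the vectors $U_l$ ($l\ne1,i$) and $H_{lj}$ ($l\ne i$) keep their joint prior law. The latter vectors keep their prior law given any value of $V_i$.

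Now let $v$ be good, and let $\omega$ be any state whose type $t_i(\omega)$ agrees with $v$. If $i\ge2$, exactly one value of $U_i$ makes the offset coordinates in \eqref{unm} match, and this value lies in the support of $U_i$. If $i=1$, there is nothing more to match. So $P(V_i=v\mid\omega)$ is the same for all such $\omega$, and it is zero for all others. This gives (ii) for $V_i$.

The vector $V_l$ is clean if all coordinates of all $H_{lj}$ are at most $N-4M$ in absolute value. It is good if, in addition, $l=1$ or all coordinates of $U_l$ are at most $M-2\Lambda$ in absolute value. Choose $M$, and then $N$, so large that these conditions hold for all $l$ with probability at least $1-\rho$. The conditional laws found above give (iii) for the $V_i$.

\emph{Step 3: real errors.} Choose a linear map $L:\mathbb Z^{2n-1}\to\mathbb R$ with rationally independent coefficients, so close to $L_0$ that $|L-L_0|\le\frac18$ on the supports of the $U_i$. The map $L$ is injective. Put
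$$\eps_i=L(U_i)+\kappa\xi_i,\qquad\eta_{ij}=L(H_{ij})+\kappa\zeta_{ij},$$
where the $\xi_i$ and $\zeta_{ij}$ are independent of each other and of everything else, with smooth densities supported in $[-1,1]$. These errors are mutually independent and have smooth, compactly supported densities. The $j$th entry of $d_i$ is
$$L(V_{ij})+\kappa(\xi_j-\xi_i+\zeta_{ij}).$$
The $V_{ij}$ take finitely many values. For sufficiently small $\kappa\in(0,\frac18]$, observing $d_i$ is therefore equivalent to observing $V_i$ together with a remainder that is independent of $\omega$ and of all lattice vectors. Thus (ii) and (iii) carry over to $d_i$. Finally, $|\eps_i-L_0(U_i)|\le\frac14$, and (i) follows from \eqref{off}.
\end{proof}

\begin{lem}\label{transfer}
Let $W$ be a strict rising front at $\theta'$ on a scheme. For small $\rho$, the structure $F$ of Lemma \ref{emul} has a rising front at $\theta'$ that ends at $W_i(\infty,t_i)$ for all good labels. If $W$ ends at one profile $b$ for all types, the front can be chosen to end at $b$ for almost all labels. The same holds for falling fronts, with the same $F$.
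\end{lem}
\begin{proof}
Let $C$ bound the absolute gains at $\theta'$, and let $2C\rho\le\gamma$. Labels of zero density have probability zero under every belief, and we assign them the action $0$. Put $w_i(y,d_i)=W_i(y+c_i(d_i),t_i)$ for good labels, and $w_i=0$ for the others. Consider a player with a good label. By (i), an opponent with a good label plays at least
$$W_j\big(y+c_i(d_i)+o_j-o_i-\tfrac12,t_j\big).$$
By (ii) and (iii), the gain of $w_i(y,d_i)$ over every lower action is at least $\gamma-2C\rho\ge0$. So $w$ is a rising front.

Suppose now that $W$ ends at $b$. Taking $y$ large shows that $b_i$ has gain at least $\gamma$ over every lower action against $b_{-i}$. Choose $Y_1$ such that all good labels play $b$ for $y\ge Y_1$, and let $Y_2$ bound all $|\eps_j-\eps_i|$. Let clean labels that are not good switch from $0$ to $b_i$ at $Y_1+Y_2$. Let labels that are not clean switch at $Y_1+2Y_2$. By (iii), from the switch on, each of them faces $b_{-i}$ with probability at least $1-\rho$. So $b_i$ is supported. The actions of the good labels remain supported, because their opponents' play has only increased.

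Properties (i)--(iii) are unchanged under the mirror image, which gives the last claim.
\end{proof}

\subsection{Completing the proof}

Let $\theta\notin\Theta_0$, and choose $\theta''<\theta'<\theta$ with $\oa(\theta'')=\oa(\theta)$. By Lemmas \ref{scheme} and \ref{transfer}, some diffuse structure has a rising front at $\theta'$ that ends at $\oa$ for almost all labels. By Lemma \ref{front}, for small $\sigma$, play at $\theta$ is almost surely at least $\oa$. By part (a), this structure selects $\oa$. The mirror image selects $\ua$. This proves (b).

For (c), take the scheme just used for $\oa$ with probability $\alpha$, and the one for $\ua$ with probability $1-\alpha$, keeping their type sets disjoint. The combined scheme has a strict rising front at a state below $\theta$, in which the types of the second scheme always play $0$. It also has a strict falling front at a state above $\theta$, in which the types of the first scheme always play $m_i$. Apply Lemma \ref{emul} with a tolerance of at most $\rho/2$, small enough for Lemma \ref{transfer} to apply to both fronts. By Lemma \ref{front} and its mirror image, for small $\sigma$, play at $\theta$ is at least $\oa$ with probability at least $\alpha-\rho/2$, and at most $\ua$ with probability at least $1-\alpha-\rho/2$. Part (a) now gives (c).

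If $a$ is a robust equilibrium, the smallest robust box is $\{a\}$, and every diffuse structure selects $a$ by (a). Conversely, if every diffuse structure selects $a$, then $\ua=\oa=a$ by (b), so $\{a\}$ is robust. This proves (d).\qed

\section{Proofs of Propositions \ref{p1} and \ref{p5}}\label{AC}

All numerical gains below are computed at $\theta=0$. At another state, the gain of $k$ over $l$ changes by $(k-l)\theta$.

\begin{proof}[Proof of Proposition \ref{p1}]
The distribution function of $\eps_2-\eps_1$ is continuous. Let $r<u<s$ be points at which it equals $0.33$, $0.5$ and $0.67$. Let player 1 switch from $0$ to $1$ at $y=0$, and from $1$ to $2$ at $y=u-r$. Let player 2 switch at $y=u$ and at $y=s$.

At his lower cutoff, each player assigns probabilities $(0.5,0.17,0.33)$ to the opponent's three actions. The gain of $1$ over $0$ is $-3-0.34+3.63=0.29$. At his upper cutoff, each player assigns probability $0.33$ to action $0$. The gain of $2$ over $1$ is $-0.66+0.67=0.01$. Both gains are nondecreasing in $y$. The profile is therefore a rising front at $\theta'=-1/100$ that ends at $(2,2)$, and Lemma \ref{front} applies.
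\end{proof}

\begin{proof}[Proof of Proposition \ref{p5}]
Consider a scheme with a gradual type $G$ and a jumping type $J$:
$$\begin{array}{l|cccc}
(t_1,t_2)&(G,G)&(G,G)&(G,J)&(J,G)\\ \hline
o_2-o_1&3&-3&0&0\\
\text{probability}&7/26&7/26&6/26&6/26
\end{array}$$
Type $G$ plays $0$ for $y<0$, plays $1$ for $0\le y<2$, and plays $2$ for $y\ge2$. Type $J$ plays $0$ for $y<1$ and $2$ for $y\ge1$. We check that this is a strict falling front. That is, every higher action must have a negative gain when the opponent's signal is raised by $\frac12$.

Type $G$ faces a $G$ whose signal is lower by $3$ with probability $\frac7{20}$, a $G$ whose signal is higher by $3$ with probability $\frac7{20}$, and a $J$ with probability $\frac6{20}$.
\begin{enumerate}
\item Type $G$ with $0\le y<2$. The opponent plays $0$ with probability at least $\frac7{20}$. The gain of $2$ over $1$ is at most $\frac{-14+13}{20}=-\frac1{20}$.
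\item Type $G$ with $y<0$. The opponent plays $0$ with probability at least $\frac{13}{20}$. The gain of $1$ over $0$ is at most $\frac{-78+77}{20}=-\frac1{20}$. The gain of $2$ over $0$ is at most $\frac{-104+84}{20}=-1$.
\item Type $J$ with $y<1$. The opponent is a $G$ who plays at most $1$. The gains of $1$ and $2$ over $0$ are at most $-2$ and $-1$.
\end{enumerate}
All these bounds remain negative at $\theta'=1/100$, and both types end at $0$. By Lemma \ref{transfer} and the mirror image of Lemma \ref{front}, some diffuse structure selects $(0,0)$ at every $\theta<1/100$.
\end{proof}

\end{document}
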